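# A sharp order barrier for unconditionally gradient stable convex splitting general linear methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many implicit solves (inversions) per step a convex splitting method needs to have order $p$ and be unconditionally gradient stable for every convex splitting. We consider diagonally implicit–explicit general linear methods with constant coefficients and a simple principal root. This class contains Runge–Kutta and zero-stable multistep methods, and any modified energy is allowed. The answer is exactly $p$. With fewer inversions, the energy is unbounded along some numerical orbit of a smooth, coercive, scalar problem. Conversely, for every $p$ we construct a uniquely solvable method of order $p$ with $p$ inversions that dissipates a modified energy for any constant step size. For $p\le4$, it suffices to apply $p$ convex splitting iterations to the backward differentiation formula of order $p$.

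*Keywords:* Gradient flow; Convex splitting; Gradient stability; Order barrier; General linear method; Cahn–Hilliard equation

## 1. Introduction

After discretization in space, many phase-field models take the form of a gradient flow

$$\frac{d\phi}{dt}=-\operatorname{grad}F(\phi),\qquad \phi(t)\in\mathbb R^N,\tag{1}$$

where the gradient refers to an inner product $\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$. Solutions dissipate $F$, and a time integrator should have a similar property. Let $h$ be the step size and $\mathbf y^n$ the data carried from one step to the next. Following [1,2], an integrator is *gradient stable* if some function $\mathcal F$ satisfies

$$\mathcal F\ge0,\qquad \mathcal F(\mathbf y)\to\infty\ \text{ as }\|\mathbf y\|\to\infty,\qquad \mathcal F(\mathbf y^{n+1})\le\mathcal F(\mathbf y^n)\ \text{ for all }\mathbf y^n.\tag{2}$$

The function $\mathcal F$ may differ from $F$.

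The convex splitting (CS) method of Elliott and Stuart [3] and Eyre [4] writes $F=F_c-F_e$ with $F_c,F_e$ convex and sets

$$\phi^{n+1}-\phi^n=-h\left(\operatorname{grad}F_c(\phi^{n+1})-\operatorname{grad}F_e(\phi^n)\right).\tag{3}$$

It decreases $F$ for every $h$ and has order one. Its cost is one *inversion*, that is, one solution of an equation $\phi+ah\operatorname{grad}F_c(\phi)=\psi$ with $a>0$.

Shin, Lee and Lee [1] constructed Convex Splitting Runge–Kutta methods (CSRK-R) that decrease $F$ for every convex splitting and every $h$. They reach order two with three inversions and order three with six. Their Remark 1 contrasts this cost with the single inversion of some second order schemes for particular models. This raises the question of how many inversions are unavoidable for general splittings.

Other high order results work in different settings. Semi-implicit schemes of orders two and three are given in [5], and a four-stage third order method for Lipschitz nonlinearities with stabilization in [6]. The Runge–Kutta methods of orders up to four in [7] dissipate $F$ when their stages minimize functionals containing the unsplit energy. For Lipschitz nonlinearities, modified energies are known for implicit–explicit multistep methods of orders up to eight [8,9]. The sixth order barrier of [8] concerns one particular test function. Closest to our construction is the work of Glasner and Orizaga [10], who iterate convex splitting within first order and second order backward differentiation (BDF) steps.

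We prove that, in the class defined in Section 2, the highest order of an unconditionally gradient stable method with $s\ge1$ inversions is exactly $s$. This is a counterpart of the bound $p\le2s$ for A-stable methods [11,12]. To our knowledge, neither the barrier nor its attainment at every order has appeared before. Unlike the methods of [1], those attaining the bound store information from earlier steps and dissipate a modified energy.

Section 2 defines the class, and Section 3 proves the barrier. Section 4 constructs the optimal methods, and Section 5 writes two of them out for the Cahn–Hilliard equation. Section 6 concludes. The convergence proof is in Appendix A.

## 2. Convex splitting general linear methods

We use the implicit–explicit form of general linear methods [12,13]. The state is $\mathbf y^n=(y^n_1,\dots,y^n_k)^T\in(\mathbb R^N)^k$, and $\phi^n=y_1^n$ is the numerical solution. One step computes stages $\boldsymbol\phi=(\phi_1,\dots,\phi_m)^T$ and a new state from

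$$\begin{aligned}\boldsymbol\phi&=\mathbf U\mathbf y^n-h\left(\mathbf A\operatorname{grad}F_c(\boldsymbol\phi)-\hat{\mathbf A}\operatorname{grad}F_e(\boldsymbol\phi)\right),\\ \mathbf y^{n+1}&=\mathbf V\mathbf y^n-h\left(\mathbf B\operatorname{grad}F_c(\boldsymbol\phi)-\hat{\mathbf B}\operatorname{grad}F_e(\boldsymbol\phi)\right),\end{aligned}\tag{4}$$

with gradients evaluated stage by stage. The six matrices are real and independent of $h$ and of the problem. The matrix $\mathbf A$ is lower triangular with $a_{ii}\ge0$, and $\hat{\mathbf A}$ is strictly lower triangular. The number of inversions is

$$s=\#\{i:a_{ii}>0\}.$$

Neither $k$ nor $m$ is restricted, so storage and explicit gradient evaluations are free.

**Condition 1** (Order condition). *The method (4) has order $p\ge1$ if:*

*(a) $1$ is an algebraically simple eigenvalue of $\mathbf V$;*

*(b) for all smooth convex $F_c,F_e$ and every solution of (1) on an interval $[0,T]$, there are starting states $\mathbf y^0(h)$ with $\max_{nh\le T}\|\phi^n-\phi(nh)\|=O(h^p)$ as $h\to0$.*

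Part (a) is the simple principal root assumption. It holds for Runge–Kutta methods, where $\mathbf V=(1)$, and for consistent zero-stable multistep methods.

We call a splitting *admissible* if $F_c,F_e$ are convex and $C^1$, $F\ge0$, and $F(\phi)\to\infty$ as $\|\phi\|\to\infty$.

**Condition 2** (Unconditional gradient stability). *For every $N$, every admissible splitting and every $h>0$, some function $\mathcal F$ satisfies (2).*

The methods in [1, Section 4] are of the form (4) and satisfy Condition 2 with $\mathcal F=F$.

## 3. Order barrier for unconditionally gradient stable methods

The idea is as follows. If $p>s$, then either the method is linearly unstable, or it follows a slowly growing mode at the correct speed however large a quadratic is added to both $F_c$ and $F_e$. In the second case there is enough convexity to hide hills of $F$ between the stage values, and the method climbs them forever. We need two lemmas.

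Fix $\theta\in[0,1]$ and consider the scalar test problem

$$F_c=\frac{\sigma-\theta z}{2h}\phi^2,\qquad F_e=\frac{\sigma+(1-\theta)z}{2h}\phi^2,\qquad F=-\frac z{2h}\phi^2,\qquad |z|<\sigma.\tag{5}$$

Then (4) becomes $\mathbf y^{n+1}=\mathbf M(\sigma,z)\mathbf y^n$. The determinant of the stage equations,

$$D(\sigma,z)=\prod_{i=1}^m\bigl(1+a_{ii}(\sigma-\theta z)\bigr),$$

has degree $s$ and is positive for $|z|<\sigma$. By the Schur complement formula,

$$\chi(\zeta,\sigma,z)=D(\sigma,z)\det(\zeta\mathbf I-\mathbf M(\sigma,z))$$

is a polynomial in all three variables.

We isolate the factor of $\chi$ that is visible in $\phi^n=\mathbf e_1^T\mathbf M^n\mathbf y^0$. Over the field $\mathbb R(\sigma,z)$, let

$$P(\zeta,\sigma,z)=\sum_{j=0}^dP_j(\sigma,z)\zeta^j$$

be a nonzero polynomial of least degree with $\mathbf e_1^TP(\mathbf M)=0$, scaled so that the $P_j$ are polynomials with no common factor. By the Cayley–Hamilton theorem and Gauss's lemma, $P$ divides $\chi$ in $\mathbb R[\zeta,\sigma,z]$. In particular, $P_d$ divides $D$. Every numerical solution of (5) satisfies

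$$\sum_{j=0}^dP_j(\sigma,z)\,\phi^{n+j}=0.\tag{6}$$

By minimality, the rows $\mathbf e_1^T\mathbf M^j$, $0\le j<d$, have a nonzero $d\times d$ minor. Let $K(\sigma,z)$ be its numerator. Wherever $K\ne0$, the values $\phi^0,\dots,\phi^{d-1}$ can be prescribed freely through $\mathbf y^0$. At such points every real solution of (6) is a numerical solution.

**Lemma 1.** *If the method has order $p$, the Taylor series of $P(e^z,\sigma,z)$ at $\sigma=z=0$ has no terms of total degree at most $p$.*

**Proof.** Fix $|\lambda|<\kappa$ and put $(\sigma,z)=(h\kappa,h\lambda)$, so that (5) does not depend on $h$. Condition 1(b) gives solutions of (6) with $\phi^n=e^{\lambda nh}+O(h^p)$ for $nh\le2$. Letting $h\to0$ in (6) with $n=0$ gives $P(1,0,0)=0$. This root is simple by Condition 1(a). Hence, for small $h$,

$$P(\zeta,h\kappa,h\lambda)=(\zeta-\zeta_h)\,q_h(\zeta),$$

where $\zeta_h$ is real, $\zeta_h\to1$, $q_h\to q_0$ and $q_0(1)\ne0$.

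Write $q_h(\zeta)=\sum_jq_{h,j}\zeta^j$ and $\psi^n=\sum_jq_{h,j}\phi^{n+j}$. Then

$$\psi^{n+1}=\zeta_h\psi^n,\qquad \psi^n=q_h(e^{\lambda h})e^{\lambda nh}+O(h^p)\quad(nh\le1).$$

For $h=1/n$ we obtain $\zeta_h^{\,n}=\psi^n/\psi^0=e^\lambda(1+O(h^p))$, and so $\zeta_h=e^{\lambda h}+O(h^{p+1})$. The analytic function $h\mapsto P(e^{\lambda h},h\kappa,h\lambda)$ is therefore $O(h^{p+1})$ along this sequence, and its Taylor coefficients up to degree $p$ vanish. These coefficients are the homogeneous parts of the series, evaluated at $(\kappa,\lambda)$. They vanish on an open set, hence identically. □

**Lemma 2.** *Let $1<\zeta\le8/7$ and $x_1,\dots,x_m\in\mathbb R$. There is $W\in C^\infty(\mathbb R)$ such that*

$$W(x)\ge\frac{x^2}4,\qquad |W''(x)|\le\frac{11(m+1)^2}{\zeta-1},\qquad W'(\zeta^nx_i)=-\zeta^nx_i\tag{7}$$

*for all $x\in\mathbb R$, $n\ge0$ and $1\le i\le m$.*

**Proof.** The set $X=\{\zeta^n|x_i|:n\in\mathbb Z,\ 1\le i\le m\}$ has at most $m$ points in $(1,\zeta)$. It therefore misses an open subinterval $(a,a+\ell)$ with $\ell=(\zeta-1)/(m+1)$. Choose a smooth $\beta\ge0$ supported in $(0,1)$ with $\int\beta=1$ and $|\beta'|\le5$; a mollified tent function will do. Put

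$$b(x)=\frac{\zeta^2-1}{\ell}\,\beta\Bigl(\frac{x-a}\ell\Bigr).$$

Let $W$ be the even function with $W(0)=1$ and

$$W'(x)=-x+\sum_{n\ge0}\zeta^nb(\zeta^{-n}x)\qquad(x\ge0).$$

The $n$-th summand is supported in $(\zeta^n,\zeta^{n+1})\setminus X$. Thus $W$ is smooth and has the third property. The second follows from

$$|W''|\le1+\frac{5(\zeta^2-1)}{\ell^2}=1+\frac{5(\zeta+1)(m+1)^2}{\zeta-1}.$$

On $[0,1]$ we have $W=1-x^2/2\ge x^2/4$. Moreover,

$$W(\zeta^{n+1})-W(\zeta^n)=\tfrac12\zeta^{2n}(\zeta^2-1),$$

so $W(\zeta^n)=\zeta^{2n}/2$ for $n\ge0$. For $\zeta^n\le x\le\zeta^{n+1}$, the bound $W'(x)\ge-x$ gives

$$W(x)\ge\zeta^{2n}-\tfrac12x^2\ge\left(\tfrac{49}{64}-\tfrac12\right)x^2\ge\tfrac14x^2.\qquad\square$$

**Theorem 3** (Order barrier). *Suppose that the method (4) has order $p>s$. Let $h>0$, $\theta\in[0,1]$ and $\mu\in(0,1)$. Then there are $\kappa,c>0$ and $F\in C^\infty(\mathbb R)$ with*

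$$F(\phi)\ge c\phi^2,\qquad |F''|\le\mu\kappa,$$

*such that, for the admissible splitting*

$$F_c=\frac\kappa2\phi^2+\theta F,\qquad F_e=\frac\kappa2\phi^2-(1-\theta)F,\tag{8}$$

*some starting state gives $\sup_n|\phi^n|=\sup_nF(\phi^n)=\infty$. Consequently, Conditions 1 and 2 imply $p\le s$.*

**Proof.** Let $\Gamma$ be the open cone $\{(\sigma,z):-\mu\sigma<z<0\}$.

*Case 1: at some point of $\Gamma$, $P$ has a root $\zeta$ with $|\zeta|>1$.* Since $P_d\ne0$ on $\Gamma$, the roots vary continuously, and we may assume that $K\ne0$ at this point. Both $\operatorname{Re}\zeta^n$ and $\operatorname{Im}\zeta^n$ are then numerical solutions of (5), and at least one is unbounded. Take $F=|z|\phi^2/(2h)$ and $\kappa=\sigma/h$.

*Case 2: throughout $\Gamma$, all roots of $P$ lie in the closed unit disc.* Then $|P_j|\le\binom dj|P_d|$ on $\Gamma$, and $\deg P_d\le s$. The leading homogeneous part of a nonzero polynomial cannot vanish on all rays of an open cone. Hence every $P_j$ has total degree at most $s$.

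It follows that

$$P(e^z,\sigma,z)=E_0(\sigma)+zE_1(\sigma)+O(z^2),$$

where $E_0,E_1$ are polynomials of degree at most $s$. Every monomial of $E_0+zE_1$ has total degree at most $s+1\le p$. By Lemma 1, $E_0=E_1=0$. Thus

$$P(e^z,\sigma,z)=O(z^2)\qquad\text{for every fixed }\sigma.\tag{9}$$

The polynomial $\partial_\zeta\chi(1,\sigma,0)$ is nonzero at $\sigma=0$ by Condition 1(a). Avoiding finitely many values, we can fix

$$\sigma\ge22(m+1)^2/\mu$$

with $\partial_\zeta\chi(1,\sigma,0)\ne0$ and $K(\sigma,\cdot)\not\equiv0$. By (9), $1$ is a root of $P(\cdot,\sigma,0)$. It is a simple root of $\chi(\cdot,\sigma,0)$, and hence of $P(\cdot,\sigma,0)$. The implicit function theorem and (9) give a real root $\zeta=e^z+O(z^2)$ of $P$ that remains simple for $\chi$. Fix $z\in(0,\sigma)$ so small that, in addition,

$$K(\sigma,z)\ne0,\qquad z/2\le\zeta-1\le1/7.$$

There is a real state $\mathbf y$ with $\mathbf e_1^T\mathbf M^n\mathbf y=\zeta^n$ for all $n$. Put $q(x)=\chi(x,\sigma,z)/(x-\zeta)$ and $\mathbf y^0=q(\mathbf M)\mathbf y/q(\zeta)$. Then $\mathbf M\mathbf y^0=\zeta\mathbf y^0$ and $y^0_1=1$. The resulting orbit for (5) has $\phi^n=\zeta^n$. Its stages at step $n$ are $\zeta^nx_1,\dots,\zeta^nx_m$, where $x_1,\dots,x_m$ are the stages at step zero.

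Take $W$ from Lemma 2 and set $F=zW/h$ and $\kappa=\sigma/h$. By (7),

$$F\ge\frac z{4h}\phi^2,\qquad |F''|\le\frac{22(m+1)^2}h\le\mu\kappa.$$

At every stage of the orbit, $F'(\phi)=-z\phi/h$. The gradients of (8) and (5) therefore agree at all points where the method evaluates them. Hence $\phi^n=\zeta^n$ is also a numerical solution for (8).

Finally, (2) forces every orbit to be bounded, so Condition 2 fails in both cases. □

**Remark 1.** For $\theta=1$ the expansive part $F_e$ is quadratic, as in the usual splitting of the Ginzburg–Landau energy. For $\theta=0$ we obtain the linearly implicit splitting with stabilization constant $\kappa$. The barrier holds for each of these families separately. Since $\mu$ is arbitrary, no fixed lower bound on the ratio $\kappa/\sup|F''|$ removes it.

**Remark 2.** Theorem 3 concerns stability for all admissible splittings and all states. It does not assert failure for a prescribed energy or starting procedure. It also does not cover schemes outside (4), such as those using secant quotients of the energy [14], matrix exponentials, or coefficients adapted to the problem.

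## 4. Implementations of order $p$ with $p$ inversions

Fix $p\ge1$ and $\eta\in(0,1]$. Put $r=1-\eta$ and

$$\gamma_j=\frac1\eta\int_r^1(t-r)\,t^{j-1}\,dt\in\left(0,\frac\eta2\right],\qquad \alpha=1+\sum_{j=1}^{p-1}\gamma_j.\tag{10}$$

The state consists of $\phi^n$ and a memory $\mathbf w^n=(w^n_1,\dots,w^n_{p-1})$. For any memory $\mathbf w$ and any $v\in\mathbb R^N$, define $u_0=v$ and

$$u_j=v-w_1-\dots-w_j,\qquad w_j^+=w_j+\eta u_j,\qquad H(\mathbf w)=\sum_{j=1}^{p-1}\gamma_j(w_1+\dots+w_j).\tag{11}$$

One step starts from $\phi_0=\phi^n$ and solves

$$\alpha(\phi_i-\phi_0)-H(\mathbf w^n)=-h\left(\operatorname{grad}F_c(\phi_i)-\operatorname{grad}F_e(\phi_{i-1})\right),\qquad i=1,\dots,p.\tag{12}$$

It returns $\phi^{n+1}=\phi_p$ and $\mathbf w^{n+1}=\mathbf w^+$, computed from $\mathbf w=\mathbf w^n$ and $v=\phi^{n+1}-\phi^n$.

This method has the form (4) with $s=p$. For $p=1$ it is (3). For $\eta=1$ we have $\gamma_j=1/(j+1)$, and the $w_j^n$ are the backward differences of $\phi^n$. In that case (12) consists of $p$ convex splitting iterations for the BDF equation of order $p$, an iteration used for orders one and two in [10]. Taking $\eta<1$ gives the second characteristic polynomial of the underlying multistep formula a multiple root at $1-\eta$. Rosales et al. [15] use a similar device to obtain linear stability.

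**Condition 3** (Memory condition). *There are a positive definite form $Q(\mathbf w)=\sum_{i,j}q_{ij}\langle w_i,w_j\rangle$ and a number $0<\nu\le\alpha/(2p)$, both independent of $N$, such that for all $\mathbf w$ and $v$,*

$$\langle H(\mathbf w),v\rangle+Q(\mathbf w^+)-Q(\mathbf w)\le\left(\frac{p+1}{2p}\alpha-\nu\right)\|v\|^2.\tag{13}$$

For $p=1$ there is no memory, and we take $Q=0$.

**Theorem 4** (Unique solvability and unconditional gradient stability). *For convex $C^1$ functions $F_c,F_e$ and any $h>0$, the equations (12) have a unique solution. Under Condition 3, the function $\mathcal F(\phi,\mathbf w)=F(\phi)+Q(\mathbf w)/h$ satisfies*

$$\mathcal F(\phi^{n+1},\mathbf w^{n+1})-\mathcal F(\phi^n,\mathbf w^n)\le-\frac{p\nu}h\sum_{i=1}^p\|\phi_i-\phi_{i-1}\|^2.\tag{14}$$

*Hence Condition 2 holds. For an admissible splitting, also $\operatorname{grad}F(\phi^n)\to0$ along every orbit.*

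**Proof.** Stage $i$ is the unique minimizer of the strongly convex function

$$\frac\alpha2\|\phi-\phi_0\|^2+hF_c(\phi)-\langle H(\mathbf w^n)+h\operatorname{grad}F_e(\phi_{i-1}),\phi\rangle.$$

Put $d_i=\phi_i-\phi_{i-1}$ and $v=\sum_id_i$. As in [1, Lemma 1], the tangent inequalities for $F_c$ and $F_e$ give

$$F(\phi_i)-F(\phi_{i-1})\le\langle\operatorname{grad}F_c(\phi_i)-\operatorname{grad}F_e(\phi_{i-1}),d_i\rangle.$$

Insert (12), sum over $i$, and use $2\sum_i\langle\phi_i-\phi_0,d_i\rangle=\|v\|^2+\sum_i\|d_i\|^2$. This yields

$$h\left(F(\phi^{n+1})-F(\phi^n)\right)\le\langle H(\mathbf w^n),v\rangle-\frac\alpha2\|v\|^2-\frac\alpha2\sum_i\|d_i\|^2.$$

By (13), $h$ times the left side of (14) is at most

$$\left(\frac\alpha{2p}-\nu\right)\|v\|^2-\frac\alpha2\sum_i\|d_i\|^2.$$

Since $\|v\|^2\le p\sum_i\|d_i\|^2$, we obtain (14).

For an admissible splitting, $\mathcal F$ satisfies (2). Orbits are therefore bounded, and (14) shows that all $d_i$ tend to zero as $n\to\infty$. Since $0\le r<1$ and

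$$w_j^+=rw_j+\eta(v-w_1-\dots-w_{j-1}),$$

induction on $j$ gives $\mathbf w^n\to0$. Equation (12) with $i=1$ and uniform continuity of the gradients on bounded sets now give $\operatorname{grad}F(\phi^n)\to0$. □

Stability holds for any starting memory, but accuracy requires a suitable one. Define

$$\omega(\xi)=\frac{1-\xi}{1-r\xi},\qquad \eta\,\omega(e^{-x})^j=\sum_{l\ge j}c_{jl}x^l,\qquad \bar w_j^0=\sum_{l=j}^pc_{jl}h^l\phi^{(l)}(0).\tag{15}$$

For smooth $F$, the derivatives at zero are obtained by differentiating (1).

**Theorem 5** (Order of accuracy). *Assume Condition 3.*

*(a) Let $-\operatorname{grad}F_c(\phi)=-L\phi+f(\phi)$ and $\operatorname{grad}F_e=g$, where $L$ is self-adjoint and positive semidefinite and $f,g$ have Lipschitz constant $\Lambda>0$. Let $\phi\in C^{p+1}[0,T]$ solve (1). If $\phi^0=\phi(0)$ and $\|\mathbf w^0-\bar{\mathbf w}^0\|\le C_0h^{p+1}$, then*

$$\max_{nh\le T}\|\phi^n-\phi(nh)\|\le Ch^p\qquad\text{for }h\le\min\{1,1/(2\Lambda)\}.$$

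*The constant $C$ depends only on the method, $C_0$, $\Lambda$, $T$ and bounds for $\phi',\dots,\phi^{(p+1)}$.*

*(b) The method (12) has order $p$ in the sense of Condition 1.*

The proof is in Appendix A. It remains to find parameters that satisfy Condition 3.

**Lemma 6.** *Condition 3 holds (a) for every $p$ when $0<\eta\le1/(2p)$, and (b) for $p=2,3,4$ when $\eta=1$.*

**Proof.** (a) From $u_{j-1}=u_j+w_j$ and $w_j^+=w_j+\eta u_j$ we get

$$\|w_j^+\|^2-\|w_j\|^2=\eta\left(\|u_{j-1}\|^2-r\|u_j\|^2-\|w_j\|^2\right).$$

For $S_j(\mathbf w)=\eta^{-1}\sum_{l=1}^jr^{l-1}\|w_l\|^2$, these identities telescope to

$$S_j(\mathbf w^+)-S_j(\mathbf w)\le\|v\|^2-r^j\|u_j\|^2.$$

The form $Q=\frac12\sum_{j=1}^{p-1}\gamma_jr^{-j}S_j$ is positive definite. Since $r^j\ge1-j\eta\ge\frac12$,

$$Q(\mathbf w^+)-Q(\mathbf w)\le\sum_j\gamma_j\left(\|v\|^2-\tfrac12\|u_j\|^2\right).$$

On the other hand,

$$\langle H(\mathbf w),v\rangle=\sum_j\gamma_j\langle v-u_j,v\rangle\le\sum_j\gamma_j\left(\tfrac32\|v\|^2+\tfrac12\|u_j\|^2\right).$$

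The left side of (13) is thus at most $\frac52(\alpha-1)\|v\|^2$. By (10), $\alpha-1\le\frac14$, so this is at most $\frac\alpha2\|v\|^2$. Hence (13) holds with $\nu=\alpha/(2p)$.

(b) We use the standard construction of quadratic forms from positive trigonometric polynomials; compare [8, Proposition 3.5]. Put $v_0=v$ and make the invertible substitution

$$w_j=\sum_{l=0}^{j-1}(-1)^l\binom{j-1}lv_{l+1}.$$

The update $\mathbf w\mapsto\mathbf w^+$ becomes the shift $(v_1,\dots,v_{p-1})\mapsto(v_0,\dots,v_{p-2})$, and

$$\frac{p+1}{2p}\alpha\|v\|^2-\langle H(\mathbf w),v\rangle=\sum_{j=0}^{p-1}t_j\langle v_0,v_j\rangle,\tag{16}$$

with the coefficients in Table 1.

**Table 1.** Coefficients in (16), with $x=\cos\vartheta$.

| $p$ | $(t_0,\dots,t_{p-1})$ | $\sum_jt_j\cos j\vartheta$ |
|---|---|---|
| 2 | $(\frac98,-\frac12)$ | $\frac98-\frac12x$ |
| 3 | $(\frac{11}9,-\frac76,\frac13)$ | $\frac{109}{288}+\frac23(x-\frac78)^2$ |
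| 4 | $(\frac{125}{96},-\frac{23}{12},\frac{13}{12},-\frac14)$ | $\frac7{32}-x(1-x)(\frac76-x)$ |

Each entry of the last column exceeds $\nu=1/50$ on $[-1,1]$. For $p=4$, the product $x(1-x)(\frac76-x)$ is nonpositive when $x\le0$. On $[0,1]$ it is at most $\frac12(\frac{13}{18})^3<0.19$, by the arithmetic–geometric mean inequality for $2x$, $1-x$ and $\frac76-x$.

The Fejér–Riesz theorem states that a nonnegative cosine polynomial is the squared modulus, on the unit circle, of a real polynomial of the same degree. Thus

$$\sum_jt_j\cos j\vartheta-\nu=\Bigl|\sum_{j=0}^{p-1}\rho_je^{ij\vartheta}\Bigr|^2,\qquad \rho_j\in\mathbb R,\quad\rho_{p-1}\ne0.$$

Define

$$Z_l=\sum_{j=0}^{p-1-l}\rho_{l+j}v_j,\qquad Q(\mathbf w)=\sum_{l=0}^{p-2}\|Z_l-\rho_lv_0\|^2.$$

The form $Q$ depends only on $v_1,\dots,v_{p-1}$, and it is positive definite because $\rho_{p-1}\ne0$. The shift gives $Q(\mathbf w^+)=\sum_{l=1}^{p-1}\|Z_l\|^2$. Since $Z_{p-1}=\rho_{p-1}v_0$,

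$$\begin{aligned}\|Z_0\|^2+Q(\mathbf w^+)-Q(\mathbf w)&=\sum_{l=0}^{p-1}\left(2\rho_l\langle v_0,Z_l\rangle-\rho_l^2\|v_0\|^2\right)\\&=\sum_jt_j\langle v_0,v_j\rangle-\nu\|v_0\|^2.\end{aligned}$$

Together with (16), this proves (13). □

Theorems 3–5 and Lemma 6 give the main result.

**Corollary 7.** *For every $p\ge1$, the least number of inversions per step among methods (4) satisfying Conditions 1 and 2 is exactly $p$.*

**Remark 3.** The memory term in $\mathcal F$ means that $F(\phi^n)$ itself need not be monotone, although $F(\phi^n)\le\mathcal F(\phi^0,\mathbf w^0)$ for all $n$. Corollary 7 therefore does not settle the question in [1, Remark 2] about one-step third order methods with fewer than six stages. Also, a small $\eta$ enlarges the error constant of the underlying multistep formula, so $\eta=1$ is the natural choice for $p\le4$.

## 5. Examples with the Cahn–Hilliard equation

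We take the splitting $\mathcal E=\mathcal E_c-\mathcal E_e$ of the Ginzburg–Landau energy used in [1,4]:

$$\mathcal E_c(\phi)=\int_\Omega\left(\frac{\phi^4+1}4+\frac{\epsilon^2}2|\nabla\phi|^2\right)d\mathbf x,\qquad \mathcal E_e(\phi)=\int_\Omega\frac{\phi^2}2\,d\mathbf x.$$

Let $\Pi$ be the $L^2$ projection onto finitely many Neumann eigenfunctions of $\Delta$, including the constant. On the functions in its range with a given mean, the Galerkin Cahn–Hilliard equation is of the form (1) in the $H^{-1}$ inner product, and the splitting is admissible.

Take starting values with this mean, and set $\phi_0=\phi^n$. For $\eta=1$, the third order method is

$$\frac{11\phi_i-18\phi^n+9\phi^{n-1}-2\phi^{n-2}}{6h}=\Delta\left(\Pi\phi_i^3-\epsilon^2\Delta\phi_i-\phi_{i-1}\right),\qquad i=1,2,3,\tag{17}$$

with $\phi^{n+1}=\phi_3$. Each stage is an equation of the same type as a CSRK-R stage, and there are three rather than six.

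Here Condition 3 has a simple explicit solution. For $Q(\mathbf w)=\frac5{12}\|w_1\|^2+\frac16\|w_2\|^2$, expansion shows that (16) equals

$$Q(\mathbf w^+)-Q(\mathbf w)+\tfrac16\|v_0-v_1+v_2\|^2+\tfrac14\|v_0-v_1\|^2+\tfrac29\|v_0\|^2.$$

By Theorem 4, the quantity

$$\mathcal E(\phi^n)+\frac5{12h}\|\phi^n-\phi^{n-1}\|_{H^{-1}}^2+\frac1{6h}\|\phi^n-2\phi^{n-1}+\phi^{n-2}\|_{H^{-1}}^2$$

is nonincreasing along (17). The fourth order method is

$$\frac{25\phi_i-48\phi^n+36\phi^{n-1}-16\phi^{n-2}+3\phi^{n-3}}{12h}=\Delta\left(\Pi\phi_i^3-\epsilon^2\Delta\phi_i-\phi_{i-1}\right),\qquad i=1,\dots,4,\tag{18}$$

with $\phi^{n+1}=\phi_4$.

Both methods are uniquely solvable and gradient stable for every $h$, every $\epsilon$ and every spatial resolution. They need no truncation of the potential and no added stabilization term. Their orders follow from Theorem 5(b) for each fixed resolution. We do not claim error constants uniform in the resolution for this equation.

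## 6. Conclusions

Among convex splitting general linear methods with constant coefficients and a simple principal root, unconditional gradient stability for all admissible splittings costs exactly one inversion per order of accuracy. Additional storage, explicit stages and modified energies cannot lower this cost. An explicitly given family with $p-1$ memory vectors attains it at every order, and iterated BDF methods attain it up to order four. The results are analytical and concern constant step sizes. Variable steps and a numerical comparison with CSRK-R remain to be studied.

## Appendix A. Order of accuracy of the method (12)

We prove Theorem 5, starting with part (a). Write $t^n=nh$.

*Consistency.* For $\xi$ near $1$ we have $1-r\omega=\eta/(1-r\xi)$ and $1-\omega=\eta\xi/(1-r\xi)$. Summing a geometric series in (10) gives

$$1+\sum_{j\ge1}\gamma_j\omega^j=\frac{1-r\omega}\eta\int_r^1\frac{dt}{1-t\omega}=\frac{1-r\omega}{\eta\omega}\log\frac{1-r\omega}{1-\omega}=\frac{-\log\xi}{1-\xi}.$$

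Therefore

$$\delta(\xi):=(1-\xi)\Bigl(1+\sum_{j=1}^{p-1}\gamma_j\omega(\xi)^j\Bigr)\qquad\text{satisfies}\qquad\delta(e^{-x})=x+O(x^{p+1}).\tag{19}$$

Extend $\phi$ to $t<0$ by its Taylor polynomial of degree $p$, and let $\mathsf S\phi(t)=\phi(t-h)$. The power series of $\omega^j$ and $\delta$ at zero have geometrically decaying coefficients, so $\omega(\mathsf S)^j$ and $\delta(\mathsf S)$ can be applied to $\phi$. Put $\bar w_j^n=\eta\,\omega(\mathsf S)^j\phi(t^n)$, which agrees with (15) for $n=0$.

Apply (11) to $\bar{\mathbf w}^n$ and $\bar v=\phi(t^{n+1})-\phi(t^n)$. The identity $(1-\omega)(1-\xi)=\eta\xi\omega$ shows that

$$\bar u_j=\omega(\mathsf S)^j(1-\mathsf S)\phi(t^{n+1}),\qquad(\bar{\mathbf w}^n)^+=\bar{\mathbf w}^{n+1}.$$

The extension has a Lipschitz $p$-th derivative, so (19) and Taylor's formula give

$$\alpha\bar v-H(\bar{\mathbf w}^n)=\delta(\mathsf S)\phi(t^{n+1})=h\phi'(t^{n+1})+O(h^{p+1}).\tag{20}$$

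*Stage errors.* Let

$$e^n=\phi^n-\phi(t^n),\qquad e_i=\phi_i-\phi(t^{n+1}),\qquad\tilde{\mathbf w}^n=\mathbf w^n-\bar{\mathbf w}^n,\qquad X_n=\|e^n\|+\|\tilde{\mathbf w}^n\|.$$

Subtracting (20) from (12) gives

$$\alpha(e_i-e^n)-H(\tilde{\mathbf w}^n)+hLe_i=hR_i,\qquad\|R_i\|\le\Lambda(\|e_i\|+\|e_{i-1}\|)+Ch^p.\tag{21}$$

Since $\|(\alpha+hL)^{-1}\|\le1$ and $h\Lambda\le\frac12$,

$$\|e_i\|\le C(X_n+h^{p+1})+2h\Lambda\|e_{i-1}\|.$$

Starting from $\|e_0\|\le X_n+Ch$, induction yields

$$\|e_i\|\le C(X_n+h^{i+1})\quad(0\le i\le p),\qquad\|R_p\|\le C(X_n+h^p).\tag{22}$$

*Global error.* Put $\tilde v=e^{n+1}-e^n$. By linearity, $\tilde{\mathbf w}^{n+1}$ is the update (11) of $\tilde{\mathbf w}^n$ with increment $\tilde v$. As $(p+1)/(2p)\le1$, Condition 3 gives

$$\langle\alpha\tilde v-H(\tilde{\mathbf w}^n),\tilde v\rangle\ge\nu\|\tilde v\|^2+Q(\tilde{\mathbf w}^{n+1})-Q(\tilde{\mathbf w}^n).$$

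Let $G_n=Q(\tilde{\mathbf w}^n)/h+\frac12\langle Le^n,e^n\rangle$. Take the inner product of (21) for $i=p$ with $\tilde v/h$. Young's inequality gives

$$G_{n+1}-G_n+\frac\nu{2h}\|\tilde v\|^2\le\frac h{2\nu}\|R_p\|^2.$$

For $h\le1$ we also have $\|e^{n+1}\|^2\le(1+h)\|e^n\|^2+\frac2h\|\tilde v\|^2$. The quantity $J_n=G_n+\frac\nu4\|e^n\|^2$ satisfies $X_n^2\le CJ_n$, so (22) implies

$$J_{n+1}\le(1+Ch)J_n+Ch^{2p+1},\qquad J_0\le Ch^{2p+1}.$$

The discrete Gronwall inequality gives $X_n\le Ch^p$ for $t^n\le T$. This proves (a).

*Part (b).* For smooth convex $F_c,F_e$, take $L=0$. Multiply both gradients by a smooth compactly supported cutoff equal to one near the exact trajectory. The argument above uses only the Lipschitz continuity of the resulting fields, and their stage equations are solvable by contraction when $h\Lambda\le\frac12$. By (22), all stages lie within $O(h)$ of the trajectory. For small $h$ they therefore solve the original equations (12), whose solution is unique. This gives Condition 1(b).

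For Condition 1(a), set $h=0$ in (12), so that $v=H(\mathbf w)/\alpha$. The matrix $\mathbf V$ is block triangular, with diagonal blocks $1$ and the map $\mathbf w\mapsto\mathbf w^+$. If $\mathbf w^+=\mathbf w$, then $u_j=0$ for $j\ge1$. Hence

$$v=v+\sum_j\gamma_ju_j=\alpha v-H(\mathbf w)=0,$$

and $w_j=u_{j-1}-u_j=0$ for all $j$. The second block thus has no eigenvalue $1$. □
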